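\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Low}{\mathsf{Low}(n)}
\newcommand{\High}{\mathsf{High}(n)}
\newcommand{\feff}{f^{\mathrm{eff}}}
\newcommand{\yy}{\mathbf{y}}

\title{Kernel ridge regression under power-law data:\\ a short proof of the excess risk formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

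\begin{document}
\maketitle

\begin{abstract}
Wortsman and Loureiro characterized the high-dimensional excess risk of kernel ridge regression (KRR) with a Hermite kernel, on Gaussian data whose covariance decays as a power law. Their argument verifies the hypotheses of a general theorem of Mei, Misiakiewicz and Montanari, which rests on operator-norm concentration of kernel matrices. We give a short, self-contained proof that needs no such concentration. It has two ingredients. First, we write down an approximate solution of the KRR equations in which the coefficient of each sample depends on that sample alone. Its residuals are then controlled by sums of independent vectors. Second, we show that small residuals force a small error by comparing $\ell_1$ norms, for which symmetrization and contraction suffice. Apart from elementary inequalities, the only result we use without proof is Gaussian hypercontractivity. The argument covers kernels of infinite degree and labels with only two moments.
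\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a pair $(x,y)\in\RR^d\times\RR$. Given a positive semi-definite kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, and a penalty $\lambda>0$, \emph{kernel ridge regression} (KRR) returns
\begin{equation}\label{eq:krr}
\hat f_\lambda:=\operatorname*{arg\,min}_{f\in\mathcal H}\Big\{\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\}
=\sum_{i=1}^n\hat a_i\,k(x_i,\cdot),\qquad \hat a=(K+\lambda I)^{-1}\yy,
\end{equation}
where $K_{ij}=k(x_i,x_j)$ and $\yy=(y_1,\dots,y_n)$. The quantity of interest is the excess risk
\begin{equation}
R(\hat f_\lambda)=\EE_x\big[(\hat f_\lambda(x)-f_\star(x))^2\big],\qquad f_\star(x)=\EE[y\mid x].
\end{equation}
The law of $(x,y)$ varies with $d$. We ask of the labels only that $\EE y^2=O(1)$, which means that the $L^2$ norm of the target and the variance of the noise stay bounded.

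\citet{WL25} studied this problem for power-law Gaussian covariates:
\begin{equation}\label{eq:data}
x\sim\mathcal N(0,\Sigma),\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d),\qquad \sigma_i=\frac{i^{-\alpha}}{r_0(\Sigma)},\qquad r_0(\Sigma)=\sum_{i=1}^d i^{-\alpha}.
\end{equation}
Their Theorem~1 concerns a kernel that is diagonal in the Hermite basis, with $\alpha\in[0,1)$ and $n=\Theta(d^\kappa)$ for a non-integer $\kappa$. It says that KRR shrinks the low-frequency coefficients of $f_\star$ by explicit factors and discards the others, and that the high-frequency part of the kernel acts as an additional penalty.

The standard explanation is that the high-frequency part of $K$ is close in operator norm to a multiple of the identity. Proving this is a problem about random matrices with dependent entries, and every derivation of the risk formula that we know of passes through it. This raises a question:
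\begin{center}
\textit{Can the risk be computed without approximating the kernel matrix?}
\end{center}
We show that it can. Our \textbf{main contributions} are:
\begin{itemize}
\item \textbf{A direct proof of the risk formula.} We guess the solution of the KRR equations, bound two residuals, and conclude with a deterministic stability estimate. This replaces the general theorem of \citet{MMM22} on which the original proof relies. It uses no decoupling, matrix concentration, resolvent expansion or bias--variance decomposition.
\item \textbf{Less to verify about the kernel.} The argument needs the diagonal of the kernel to concentrate at one random point, at no particular rate. The original route needs concentration at all $n$ samples simultaneously. A short covariance bound therefore replaces the expansion of squared Hermite polynomials, and the eigenvalues never have to be ordered.
\end{itemize}
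The complete proof consists of Appendices~\ref{app:spectrum} and~\ref{app:risk}. The formula printed in \citet{WL25} contains some slips, which Remark~\ref{rem:statement} lists and corrects.

\subsection*{Further related works}

\paragraph{Other routes to the risk:}
The shrinkage description of KRR goes back to \citet{GMMM21}, who treated the sphere by the moment method. \citet{MMM22} proved an abstract version by decoupling and matrix concentration (Appendices A.4, A.5 and C.1 of the arXiv version), and Appendix~C of \citet{WL25} is devoted to checking its hypotheses. \citet{KRM25} simplified the operator-norm step, using decoupling and the non-commutative Khintchine inequality. \citet{MS24} obtained non-asymptotic deterministic equivalents, which also rest on approximating the high-frequency kernel matrix by a multiple of the identity. \citet{RWL26} applied these to polynomial inner-product kernels under \eqref{eq:data}. The last two works give finer information than we seek here, including relative errors and integer $\kappa$.

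\paragraph{Origin of the tools:}
Treating the tail of the features as part of the regularizer is central to the works above and to \citet{TB23}, \citet{LS22} and \citet{GLS24}. Guessing a primal--dual pair and checking the optimality conditions is in the spirit of \citet{W09}. Our guess is one step of Jacobi's method for linear systems. The lower bound in Lemma~\ref{lem:l1} is an instance of the small-ball method of \citet{KM15}. Symmetrization and contraction are classical \citep{LT91}, and we count multi-indices by Rankin's trick \citep{T15}. Our contribution is the way these are combined to remove the operator-norm estimate, which we have not found in earlier work.

\subsection*{Notation}
For $\beta\in\ZZ_{\ge0}^d$ and $t\in\RR^d$, write $|\beta|=\sum_i\beta_i$, $\beta!=\prod_i\beta_i!$, $\binom{|\beta|}{\beta}=|\beta|!/\beta!$ and $t^\beta=\prod_it_i^{\beta_i}$. The $i$-th unit multi-index is $e_i$. With $\He_\beta$ the normalized Hermite polynomials, the functions $H_\beta(x):=\He_\beta(\Sigma^{-1/2}x)$ form an orthonormal basis of the square-integrable functions of $x$. The norms $\|\cdot\|_{L^q}$ refer to the law of $(x,y)$, while $\|\cdot\|$ and $\|\cdot\|_1$ are the unnormalized $\ell_2$ and $\ell_1$ norms of a vector. Limits are taken as $d\to\infty$, and $o_\PP$, $O_\PP$ are the usual symbols in probability.

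\section{Main results}

Throughout, the data follow \eqref{eq:data} with $\alpha\in[0,1)$, and $n=\Theta(d^\kappa)$ with $\kappa>0$ not an integer. We first collect the properties of the kernel that we need, and then state the risk formula.

\subsection{Spectrum of the Hermite kernel}

The kernel of \citet{WL25} is the trace-class kernel
\begin{equation}\label{eq:kernel}
k(x,x')=\sum_{\beta\in\ZZ^d_{\ge0}}\lambda_\beta H_\beta(x)H_\beta(x'),\qquad \lambda_\beta=\xi_\beta\binom{|\beta|}{\beta}\sigma^\beta,\qquad \xi_\beta\ge0.
\end{equation}
It is defined on the set of full measure where $k(x,x)<\infty$. Unrestricted weights $\xi_\beta$ could produce any spectrum, so we make explicit the uniformity in $d$ that is required of them.

\begin{assumption}\label{ass:weights}
For every $L$, the weights $\xi_\beta$ with $|\beta|\le L$ are bounded uniformly in $d$. Moreover, very large degrees are negligible:
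\[
\lim_{L\to\infty}\ \limsup_{d\to\infty}\Big(\sum_{|\beta|>L}\lambda_\beta+n\sup_{|\beta|>L}\lambda_\beta\Big)=0.
\]
\end{assumption}

The proof in \citet{WL25} is written for weights $\xi_\beta=\xi_{|\beta|}$ that vanish beyond a fixed degree, and for these the assumption is trivial. It also holds, without truncation, for every trace-class kernel given by a fixed sequence through $\xi_\beta=\xi_{|\beta|}$ or $\xi_\beta=h_{|\beta|}\beta!$ (Appendix~\ref{app:scope}). These are the two parametrizations that appear in that paper.

Fix a constant $0<\delta_0<(1-\alpha)(\lfloor\kappa\rfloor+1-\kappa)$, and split the frequencies into
\[
\Low=\{\beta:\sigma^\beta>d^{-\kappa-\delta_0}\},\qquad \High=\{\beta:\sigma^\beta\le d^{-\kappa-\delta_0}\}.
\]
Three numbers summarize the split:
\[
m:=|\Low|,\qquad \mu:=\sup_{\beta\in\High}\lambda_\beta,\qquad \tau:=\sum_{\beta\in\High}\lambda_\beta.
\]

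\begin{proposition}\label{prop:kernel}
Under Assumption~\ref{ass:weights}:
\begin{enumerate}
\item[(i)] every $\beta\in\Low$ has $|\beta|\le J:=\lfloor\frac{\kappa+\delta_0}{1-\alpha}\rfloor$, and $m=O(n^{1-\delta})$ for some $\delta>0$;
\item[(ii)] $n\mu\to0$ and $\tau=O(1)$;
\item[(iii)] $\EE\big|\sum_{\beta\in\High}\lambda_\beta H_\beta(x)^2-\tau\big|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Sketch of the proof]
Part (i) is Markov's inequality for a power of $\sigma^\beta$, and (ii) follows from the definitions. For (iii), $H_\beta^2$ and $H_{\beta'}^2$ are independent unless $\beta$ and $\beta'$ share a coordinate. Among multi-indices of bounded degree, those that involve coordinate $i$ have total weight $O(\sigma_i)$. Appendix~\ref{app:spectrum} gives the full proof.
\end{proof}

\subsection{Consequences for learning}

Let $f_\star^{\Low}$ and $f_\star^{\High}$ be the vectors of Hermite coefficients of $f_\star$ in the two sectors. Define the effective penalty and the shrinkage matrix by
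\begin{equation}\label{eq:S}
\gamma:=\lambda+\tau,\qquad S:=n\Lambda(n\Lambda+\gamma I)^{-1},\qquad \Lambda:=\mathrm{diag}(\lambda_\beta)_{\beta\in\Low}.
\end{equation}
Let $\feff:=\sum_{\beta\in\Low}(Sf_\star^{\Low})_\beta H_\beta$ be the shrunken target.

\begin{theorem}[Theorem 1 of \citealp{WL25}]\label{thm:main}
Let $\alpha\in[0,1)$, let $n=\Theta(d^\kappa)$ with $\kappa>0$ not an integer, and fix $\lambda>0$. Suppose that $\EE y^2=O(1)$ and that the kernel \eqref{eq:kernel} satisfies Assumption~\ref{ass:weights}. Then $\|\hat f_\lambda-\feff\|_{L^2}=o_\PP(1)$, and
\begin{equation}\label{eq:main}
R(\hat f_\lambda)=\big\|(I-S)f_\star^{\Low}\big\|^2+\big\|f_\star^{\High}\big\|^2+o_\PP(1).
\end{equation}
\end{theorem}

\begin{proof}[Sketch of the proof]
The high-frequency part of $\hat f_\lambda$ is negligible because $n\mu\to0$. Let $M$ be the high-frequency kernel matrix plus $\lambda I$. If the low-frequency part of $\hat f_\lambda$ were exactly $\feff$, then $\hat a$ would solve $(M\hat a)_i=y_i-\feff(x_i)$. We keep only the diagonal of $M$ and try
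\[
a_i=\frac{y_i-\feff(x_i)}{M_{ii}}.
\]
These coefficients are i.i.d., so moment computations show that they nearly solve the KRR equations. To pass from a near solution to the true one, we need two facts. A low-frequency function cannot be small on the sample, and a high-frequency function of bounded $\mathcal H$-norm cannot be large on it. When size is measured in $\ell_1$, both follow from the contraction principle. Appendix~\ref{app:risk} gives the full proof.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{rem:statement}
\citet{WL25} use Theorem~4 of \citet{MMM22} to identify $R(\hat f_\lambda)$ with the risk of population ridge regression at penalty $\gamma/n$. Since $n\mu\to0$, that conclusion is exactly \eqref{eq:main}. The display in their Theorem~1 departs from it in four places:
\begin{itemize}
\item The norm is not squared.
\item The term $\|f_\star^{\High}\|^2$ is absent. It is needed unless the target is asymptotically of low frequency: if $f_\star=H_\beta$ with $\beta\in\High$ and $\xi_\beta=0$, every function in $\mathcal H$ has risk at least $1$.
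\item The penalty $\lambda$ is added to an effective penalty that already contains it.
\item The eigenvalues are written $h_{|\beta|}|\beta|!\,\sigma^\beta/r_0(\Sigma)^{|\beta|}$, although $\sigma^\beta$ already contains the factor $r_0(\Sigma)^{-|\beta|}$. Without the repeated factor, they are our $\lambda_\beta$ for $\xi_\beta=h_{|\beta|}\beta!$.
\end{itemize}
As in \citet{MMM22}, the error term tends to zero in probability.
\end{remark}

\begin{remark}[Scope]
We add three comments on the hypotheses.
\begin{itemize}
\item The original statement also assumes $D(\kappa)(1-\alpha)<\kappa$, where $D(\kappa)=\lfloor\kappa/(1-\alpha)\rfloor$. Theorem~\ref{thm:main} does not need this.
\item The noise may depend on $x$, and neither the noise nor the target needs a moment beyond the second.
\item The penalty may depend on $d$ if it is bounded below. It may tend to zero at any rate if the weights are bounded below on one sufficiently large degree (Appendix~\ref{app:scope}).
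\end{itemize}
\end{remark}

Corollary~3 of \citet{WL25}, on the degree of the predictor, follows directly.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $\hat f_\lambda$ is within $o_\PP(1)$ in $L^2$ of a polynomial of degree at most $D(\kappa)$. If $D(\kappa)(1-\alpha)<\kappa$ and $\xi_\beta$ is bounded away from zero for $\beta=D(\kappa)e_1$, then the target $f_\star=H_\beta$ is learned with risk $o_\PP(1)$.
\end{corollary}

\begin{proof}
Take $\delta_0$ so small that $J=D(\kappa)$. For the second claim, $\sigma_1=\Theta(d^{\alpha-1})$ gives $n\sigma^\beta\to\infty$. Hence $\beta\in\Low$ for large $d$, and $S_{\beta\beta}\to1$.
\end{proof}

\section*{Conclusion}
The risk formula for KRR under power-law data follows from testing the KRR equations on one explicit vector, together with an $\ell_1$ stability estimate. The data enter only through Proposition~\ref{prop:kernel} and the hypercontractivity of the low-frequency functions, so the argument applies to other kernels with these properties. It does not treat integer $\kappa$, where $m$ is at least of order $n$ and the risk has an additional variance term \citep{RWL26}. It would be interesting to know whether a corrected trial vector can reach that regime.

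\begin{thebibliography}{99}

\bibitem[Gavrilopoulos et~al.(2024)]{GLS24}
G.~Gavrilopoulos, G.~Lecu\'e, and Z.~Shang.
A geometrical analysis of kernel ridge regression and its applications. arXiv:2404.07709, 2024.

\bibitem[Ghorbani et~al.(2021)]{GMMM21}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49(2):1029--1054, 2021.

\bibitem[Janson(1997)]{J97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kaushik et~al.(2025)]{KRM25}
C.~Kaushik, J.~Romberg, and V.~Muthukumar.
A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.

\bibitem[Koltchinskii and Mendelson(2015)]{KM15}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015. arXiv:1312.3580.

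\bibitem[Lecu\'e and Shang(2022)]{LS22}
G.~Lecu\'e and Z.~Shang.
A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873, 2022.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mei et~al.(2022)]{MMM22}
S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Applied and Computational Harmonic Analysis}, 59:3--84, 2022. arXiv:2101.10588.

\bibitem[Misiakiewicz and Saeed(2024)]{MS24}
T.~Misiakiewicz and B.~Saeed.
A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem[Rizzi et~al.(2026)]{RWL26}
L.~Rizzi, A.~Wortsman Zurich, and B.~Loureiro.
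Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Tenenbaum(2015)]{T15}
G.~Tenenbaum. \emph{Introduction to Analytic and Probabilistic Number Theory}. American Mathematical Society, third edition, 2015.

\bibitem[Tsigler and Bartlett(2023)]{TB23}
A.~Tsigler and P.~L. Bartlett.
Benign overfitting in ridge regression. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2009.14286.

\bibitem[Wainwright(2009)]{W09}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55(5):2183--2202, 2009.

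\bibitem[Wortsman and Loureiro(2025)]{WL25}
A.~Wortsman and B.~Loureiro.
Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.

\end{thebibliography}

\appendix

\section{Properties of the Kernel}\label{app:spectrum}

In this appendix we prove Proposition~\ref{prop:kernel}. Here and in Appendix~\ref{app:risk} we use Gaussian hypercontractivity \citep[Chapter~5]{J97}: if $g$ is a polynomial of degree at most $j$ in a Gaussian vector, then
\begin{equation}\label{eq:hyper}
\|g\|_{L^q}\le(q-1)^{j/2}\|g\|_{L^2}\qquad\text{for all }q\ge2.
\end{equation}
We also use that $\sum_{|\beta|=j}t^\beta\le(\sum_it_i)^j$ when all $t_i\ge0$. In particular, $\sum_{|\beta|=j}\sigma^\beta\le1$. By Assumption~\ref{ass:weights}, there are constants $C_L$ independent of $d$ such that $\lambda_\beta\le C_L\sigma^\beta$ whenever $|\beta|\le L$.

\subsection{Sizes of the two sectors}

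\begin{proof}[Proof of (i)]
Since $r_0(\Sigma)\ge d^{1-\alpha}$, we have $\sigma_i\le d^{\alpha-1}i^{-\alpha}$. Thus $\sigma^\beta\le d^{-(1-\alpha)|\beta|}$, which gives $|\beta|\le J$ on $\Low$.

Put $\ell=\lfloor\kappa\rfloor$. By the choice of $\delta_0$, there is $s>1$ with $\alpha s<1$ and $s\delta_0<(s-1)(\ell+1-\kappa)$. For this $s$ we have $\sum_i\sigma_i^s=O(d^{1-s})$. There are at most $(d+1)^\ell$ multi-indices of degree at most $\ell$, and every $\beta\in\Low$ satisfies $1<(d^{\kappa+\delta_0}\sigma^\beta)^s$. Therefore
\[
m\le(d+1)^\ell+d^{s(\kappa+\delta_0)}\sum_{j=\ell+1}^{J}\Big(\sum_i\sigma_i^s\Big)^j
=O\big(d^\ell+d^{\kappa+s\delta_0-(s-1)(\ell+1-\kappa)}\big).
\]
Both exponents are smaller than $\kappa$.
\end{proof}

\begin{proof}[Proof of (ii)]
For every $L$,
\[
n\mu\le C_L\,nd^{-\kappa-\delta_0}+n\sup_{|\beta|>L}\lambda_\beta,\qquad \tau\le(L+1)C_L+\sum_{|\beta|>L}\lambda_\beta.
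\]
In the first bound, let $d\to\infty$ and then $L\to\infty$. In the second, fix one large $L$.
\end{proof}

\subsection{Concentration of the diagonal}

\begin{proof}[Proof of (iii)]
Let $V_L$ be the sum of $\lambda_\beta H_\beta(x)^2$ over $\beta\in\High$ with $|\beta|\le L$. If $\beta$ and $\beta'$ have disjoint supports, then $H_\beta^2$ and $H_{\beta'}^2$ are independent. Otherwise their covariance is at most $\|H_\beta\|_{L^4}^2\|H_{\beta'}\|_{L^4}^2\le9^L$, by \eqref{eq:hyper}. Summing over a shared coordinate $i$, and factoring $\sigma_i$ out of $\sigma^\beta$, gives
\begin{equation}\label{eq:var}
\mathrm{Var}(V_L)\le9^L\sum_{i=1}^d\Big(\sum_{|\beta|\le L,\ \beta_i\ge1}\lambda_\beta\Big)^2\le9^L\sum_{i=1}^d(LC_L\sigma_i)^2\le9^LL^2C_L^2\,\sigma_1\longrightarrow0.
\end{equation}
The expectation in (iii) is at most $\mathrm{Var}(V_L)^{1/2}+2\sum_{|\beta|>L}\lambda_\beta$. Let $d\to\infty$ and then $L\to\infty$.
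\end{proof}

\section{Generalization Error}\label{app:risk}

In this appendix we prove Theorem~\ref{thm:main}. Define the low- and high-frequency features
\[
\psi(x)=(H_\beta(x))_{\beta\in\Low}\in\RR^m,\qquad \phi(x)=(\sqrt{\lambda_\beta}\,H_\beta(x))_{\beta\in\High}\in\ell_2.
\]
Orthonormality gives $\EE[\psi\psi^\top]=I$ and $\EE\|\phi\|^2=\tau$. It also gives the first of the bounds
\begin{equation}\label{eq:mu}
\EE\langle v,\phi(x)\rangle^2\le\mu\|v\|^2,\qquad \|\EE[U\phi(x)]\|^2\le\mu\,\EE U^2,
\end{equation}
valid for $v\in\ell_2$ and any square-integrable random variable $U$. The second follows from the first by pairing with a unit vector and applying Cauchy--Schwarz.

Let $\Psi$ and $\Phi$ have rows $\psi(x_i)$ and $\phi(x_i)$, and put $M=\Phi\Phi^\top+\lambda I$. Then $K+\lambda I=\Psi\Lambda\Psi^\top+M$, so \eqref{eq:krr} reads
\begin{equation}\label{eq:split}
\hat f_\lambda=\langle\hat\theta,\psi\rangle+\langle\Phi^\top\hat a,\phi\rangle,
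\end{equation}
where the pair $(\hat\theta,\hat a)$ solves
\begin{equation}\label{eq:exact}
\Psi\hat\theta+M\hat a=\yy,\qquad \hat\theta=\Lambda\Psi^\top\hat a.
\end{equation}
We will show that $\hat\theta$ is close to $\theta:=Sf_\star^{\Low}$, the coefficient vector of $\feff$.

\subsection{Two consequences of contraction}

The next lemma is the standard combination of symmetrization and contraction. We include its proof, following \citet[Chapter~26]{SB14}.

\begin{lemma}\label{lem:contraction}
Let $Z_1,\dots,Z_n$ be i.i.d.\ integrable vectors in a separable Hilbert space, and let $\chi:\RR\to\RR$ be $1$-Lipschitz. Then
\[
\EE\sup_{\|v\|\le1}\sum_{i=1}^n\big(\chi(\langle v,Z_i\rangle)-\EE\chi(\langle v,Z_i\rangle)\big)\le2\,\EE\Big(\sum_{i=1}^n\|Z_i\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent uniform signs. By Jensen's inequality, the left side can only increase when each inner expectation is replaced by an independent copy of $\chi(\langle v,Z_i\rangle)$. The resulting differences are symmetric, so the left side is at most $2\,\EE\sup_v\sum_i\epsilon_i\chi(\langle v,Z_i\rangle)$. For bounded functions $F,g$ of $v$ and one sign $\epsilon$,
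\begin{align*}
\EE_\epsilon\sup_v\big[F(v)+\epsilon\chi(g(v))\big]
&\le\tfrac12\sup_{v,v'}\big[F(v)+F(v')+|g(v)-g(v')|\big]\\
&=\EE_\epsilon\sup_v\big[F(v)+\epsilon g(v)\big],
\end{align*}
because symmetry in $v,v'$ lets us drop the absolute value. Removing $\chi$ from one term at a time leaves $2\,\EE\|\sum_i\epsilon_iZ_i\|$. Finally, $\EE_\epsilon\|\sum_i\epsilon_iZ_i\|^2=\sum_i\|Z_i\|^2$.
\end{proof}

\begin{lemma}[$\ell_1$ bounds]\label{lem:l1}
Let $c=3^{-J}/2$. With probability tending to one, $\|\Psi v\|_1\ge cn\|v\|$ for all $v\in\RR^m$. Moreover, $A:=n^{-1/2}\sup_{\|v\|\le1}\|\Phi v\|_1=O_\PP(1)$.
\end{lemma}

\begin{proof}
For $v\ne0$ and $g=\langle v,\psi\rangle$, H\"older's inequality and \eqref{eq:hyper} give $\|g\|_{L^1}\ge\|g\|_{L^2}^3/\|g\|_{L^4}^2\ge2c\|v\|$. By \eqref{eq:mu}, $\EE|\langle v,\phi\rangle|\le\sqrt\mu\,\|v\|$ for $v\in\ell_2$. Apply Lemma~\ref{lem:contraction} to $\psi(x_i)$ with $\chi=-|\cdot|$, and to $\phi(x_i)$ with $\chi=|\cdot|$. Using Proposition~\ref{prop:kernel}(i) and (ii), we get
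\[
\EE\sup_{\|v\|\le1}\big(2cn\|v\|-\|\Psi v\|_1\big)\le2\sqrt{nm}=o(n),\qquad \EE A\le\sqrt{n\mu}+2\sqrt\tau=O(1).
\]
Both random variables are non-negative, so the claims follow from Markov's inequality and homogeneity in $v$.
\end{proof}

\subsection{An approximate solution}

Let $r=y-\langle\theta,\psi(x)\rangle$, and let $r_i$ be its value on the $i$-th sample. Since $\|\theta\|\le\|y\|_{L^2}$, we have $\EE r^2=O(1)$. Also $\EE[r\psi]=f_\star^{\Low}-\theta$, so the definition \eqref{eq:S} of $S$ says that
\begin{equation}\label{eq:population}
\theta=\frac n\gamma\,\Lambda\,\EE[r\psi].
\end{equation}
Our trial vector $a\in\RR^n$ is
\[
a_i:=w(x_i)\,r_i,\qquad w(x):=\frac1{\lambda+\|\phi(x)\|^2}.
\]
Define the residuals $\rho\in\RR^n$ and $\zeta\in\RR^m$ by
\[
\rho_i:=\Big\langle\phi(x_i),\sum_{j\ne i}a_j\phi(x_j)\Big\rangle,\qquad
\zeta:=\frac1n\sum_{i=1}^na_i\psi(x_i)-\frac1\gamma\,\EE[r\psi].
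\]
By $M_{ii}a_i=r_i$ and \eqref{eq:population}, the pair $(\theta,a)$ solves a perturbation of \eqref{eq:exact}:
\begin{equation}\label{eq:approx}
\Psi\theta+Ma=\yy+\rho,\qquad \theta=\Lambda(\Psi^\top a-n\zeta).
\end{equation}

\begin{lemma}[Small residuals]\label{lem:residuals}
We have $\EE\|\rho\|^2=o(n)$ and $\EE\|\zeta\|=o(1)$.
\end{lemma}

\begin{proof}
\emph{The residual $\rho$.} The vectors $a_j\phi(x_j)$ with $j\ne i$ are i.i.d.\ and independent of $x_i$. We have $w\le1/\lambda$ and $w^2\|\phi\|^2\le1/\lambda$. The two bounds in \eqref{eq:mu} therefore give
\[
\EE\rho_i^2\le\mu\Big(n\,\EE\big[w^2r^2\|\phi\|^2\big]+n^2\,\|\EE[wr\phi]\|^2\Big)\le\Big(\frac{n\mu}\lambda+\frac{(n\mu)^2}{\lambda^2}\Big)\EE r^2\longrightarrow0.
\]

\emph{The mean of $\zeta$.} The difference $|w-1/\gamma|$ is at most $1/\lambda$, and also at most $\big|\|\phi\|^2-\tau\big|/\lambda^2$. Hence $\EE|w-1/\gamma|^4\le\lambda^{-5}\,\EE\big|\|\phi\|^2-\tau\big|\to0$, by Proposition~\ref{prop:kernel}(iii). H\"older's inequality and \eqref{eq:hyper} now give
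\[
\|\EE\zeta\|=\sup_{\|v\|=1}\EE\big[(w-1/\gamma)\,r\,\langle v,\psi\rangle\big]\le\|w-1/\gamma\|_{L^4}\,\|r\|_{L^2}\,3^{J/2}\longrightarrow0.
\]

\emph{The fluctuation of $\zeta$.} Fix an integer $q>1/\delta$. By \eqref{eq:hyper} and Proposition~\ref{prop:kernel}(i),
\[
\EE\max_{i\le n}\|\psi(x_i)\|^2\le n^{1/q}\Big\|\sum_{\beta\in\Low}H_\beta^2\Big\|_{L^q}\le n^{1/q}\,m\,(2q-1)^J=o(n).
\]
Apply Lemma~\ref{lem:contraction} to $Z_i=a_i\psi(x_i)$ with $\chi(t)=t$, and then Cauchy--Schwarz:
\[
\EE\|\zeta-\EE\zeta\|\le\frac2n\,\EE\Big[\|a\|\max_{i\le n}\|\psi(x_i)\|\Big]\le\frac{2\|r\|_{L^2}}{\lambda}\Big(\frac1n\,\EE\max_{i\le n}\|\psi(x_i)\|^2\Big)^{1/2}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{High frequencies.}
By \eqref{eq:mu}, the squared $L^2$ norm of the second term in \eqref{eq:split} is at most
\[
\mu\|\Phi^\top\hat a\|^2\le\mu\,\hat a^\top(K+\lambda I)\hat a=\mu\,\yy^\top(K+\lambda I)^{-1}\yy\le\frac\mu\lambda\|\yy\|^2=O_\PP(n\mu)=o_\PP(1).
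\]

\paragraph{Low frequencies.}
Put $u=\hat\theta-\theta$ and $b=a-\hat a$. Subtracting \eqref{eq:approx} from \eqref{eq:exact} gives
\begin{equation}\label{eq:error}
\Psi u=Mb-\rho,\qquad u=\Lambda(n\zeta-\Psi^\top b).
\end{equation}
Since $\Lambda\succeq0$, the second equation implies $\langle u,n\zeta-\Psi^\top b\rangle\ge0$. Hence $\langle\Psi u,b\rangle\le n\|u\|\|\zeta\|$. Define $t\ge0$ by $t^2=b^\top Mb=\|\Phi^\top b\|^2+\lambda\|b\|^2$. Pairing the first equation with $b$ gives $t^2\le n\|u\|\|\zeta\|+t\|\rho\|/\sqrt\lambda$, and therefore
\begin{equation}\label{eq:energy}
t\le\sqrt{n\|u\|\|\zeta\|}+\|\rho\|/\sqrt\lambda.
\end{equation}
Next, take $\ell_1$ norms in the first equation of \eqref{eq:error}. On the event of Lemma~\ref{lem:l1},
\begin{equation}\label{eq:l1}
cn\|u\|\le\|\Psi u\|_1\le\|\Phi(\Phi^\top b)\|_1+\lambda\|b\|_1+\|\rho\|_1\le\sqrt n\,\big((A+\sqrt\lambda)\,t+\|\rho\|\big).
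\end{equation}
Together, \eqref{eq:energy} and \eqref{eq:l1} give $\|u\|\le B\big(\sqrt{\|u\|\|\zeta\|}+\|\rho\|/\sqrt n\big)$ for some $B=O_\PP(1)$. Since $B\sqrt{\|u\|\|\zeta\|}\le\frac12\|u\|+\frac12B^2\|\zeta\|$, we conclude from Lemma~\ref{lem:residuals} that
\[
\|u\|\le B^2\|\zeta\|+2B\,\|\rho\|/\sqrt n=o_\PP(1).
\]

\paragraph{The risk.}
By \eqref{eq:split}, the two estimates give $\|\hat f_\lambda-\feff\|_{L^2}=o_\PP(1)$. Since $\|f_\star-\feff\|_{L^2}=O(1)$, it follows that $R(\hat f_\lambda)=\|f_\star-\feff\|_{L^2}^2+o_\PP(1)$. By Parseval's identity, this is \eqref{eq:main}.\qed

\section{Scope of the Hypotheses}\label{app:scope}

This appendix justifies the comments made on the hypotheses. The proof of Theorem~\ref{thm:main} does not use it. Write $p_\beta=\binom{|\beta|}\beta\sigma^\beta$, so that $\sum_{|\beta|=j}p_\beta=1$ and $p_\beta\le|\beta|!\,\sigma_1^{|\beta|}$.

\subsection{Kernels of infinite degree}

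\begin{lemma}
Assumption~\ref{ass:weights} holds if the kernel is trace-class and $\xi_\beta=\xi_{|\beta|}$ or $\xi_\beta=h_{|\beta|}\beta!$, for a sequence $(\xi_j)$ or $(h_j)$ that does not depend on $d$.
\end{lemma}

\begin{proof}
Boundedness on each degree is clear. Note that $n\sigma_1^L\to0$ once $L(1-\alpha)>\kappa$.

In the first case, $\sum_{|\beta|>L}\lambda_\beta=\sum_{j>L}\xi_j$ is the tail of a convergent series. The recursion $p_\beta=\sum_{i:\beta_i\ge1}\sigma_ip_{\beta-e_i}$ shows that $\max_{|\beta|=j}p_\beta$ is non-increasing in $j$. Thus $\sup_{|\beta|>L}\lambda_\beta\le L!\,\sigma_1^L\sup_j\xi_j$.

In the second case, $\lambda_\beta=h_{|\beta|}|\beta|!\,\sigma^\beta$. Summability along $\beta=je_1$ in any one dimension gives $h_jj!\le CQ^j$ for some constants $C,Q$. Once $4Q\sigma_1\le1$,
\[
\sup_{|\beta|>L}\lambda_\beta\le C(Q\sigma_1)^L,\qquad \sum_{|\beta|>L}\lambda_\beta\le C2^{-L}\prod_{i=1}^d(1-2Q\sigma_i)^{-1}\le C2^{-L}e^{4Q}.\qedhere
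\]
\end{proof}

\subsection{Penalties that depend on the dimension}

If $\lambda=\lambda(d)$ is bounded away from zero, replace $(k,\lambda)$ by $(k/\lambda,1)$. This changes neither $\hat f_\lambda$ nor $S$, and it preserves Assumption~\ref{ass:weights}. So Theorem~\ref{thm:main} still applies.

Now let $\lambda(d)\in(0,1]$ be arbitrary. Suppose there are a constant $\eta>0$ and a fixed degree $j>(2\kappa+\delta_0)/(1-\alpha)$ such that $\xi_\beta\ge2\eta$ whenever $|\beta|=j$. These multi-indices lie in $\High$. Hence $\gamma\ge2\eta$ and $M\succeq2\eta G$, where $G_{ii'}=\sum_{|\beta|=j}p_\beta H_\beta(x_i)H_\beta(x_{i'})$. Orthonormality gives
\[
\EE\sum_{i\ne i'}G_{ii'}^2\le n^2\sum_{|\beta|=j}p_\beta^2\le n^2j!\,\sigma_1^j\longrightarrow0.
\]
Each $G_{ii}-1$ is a centered polynomial of degree $2j$, with variance $O(\sigma_1)$ by \eqref{eq:var}. By \eqref{eq:hyper}, $\EE\sum_i|G_{ii}-1|^q=O(n\sigma_1^{q/2})\to0$ for a large fixed $q$. Thus $M\succeq\eta I$ with probability tending to one.

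Repeat Appendix~\ref{app:risk} with $w=1/\max\{\eta,\lambda+\|\phi\|^2\}$. The proof of Lemma~\ref{lem:residuals} holds with $1/\eta$ in place of $1/\lambda$. On the event $M\succeq\eta I$ we still have $M_{ii}a_i=r_i$, so \eqref{eq:approx} and \eqref{eq:l1} are unchanged. On the same event, the high-frequency bound and \eqref{eq:energy} hold with $1/\eta$ in place of $1/\lambda$. The conclusion of Theorem~\ref{thm:main} follows as before.

\end{document}
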